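# Cause-effect inference through spectral independence: identifiability from one frequency at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding which of two observed time series drives the other requires an assumption that breaks the symmetry between them. The *Spectral Independence Criterion* (SIC) supplies one for series linked by a linear filter. Besserve, Shajarisales, Janzing and Schölkopf showed that SIC finds the true direction with probability tending to one when the filter has many i.i.d. coefficients. Their argument combines concentration of measure on the rotation group with a limit theorem for the distribution of values of a sampled frequency response. We give a short proof that needs neither. A wrong decision forces the gain of the filter to be close to one on half of the frequency axis, and the ordinary central limit theorem, applied at each frequency separately, makes this unlikely. The proof removes the third moment assumption and also gives identifiability after downsampling.

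## 1. Introduction

Observational data determine the direction of a causal link only under assumptions about how they were generated. For time series, the classical assumption is that the past of the cause helps to predict the effect (Granger, 1969). Another is *Independence of Causal Mechanisms* (Janzing and Schölkopf, 2010), according to which a mechanism is not tuned to its input. For linear maps between random vectors, this principle yields the Trace Method (Janzing et al., 2010). For linear filters acting on stationary series, it yields the Spectral Independence Criterion of Shajarisales et al. (2015), which computes a *Spectral Dependency Ratio* (SDR) in each direction and selects the larger one.

Shajarisales et al. (2015) showed that the forward SDR is near one for a randomly rotated filter, and that the product of the two SDRs is below one unless the gain is constant. These facts do not yet order the two ratios. That step is the identifiability theorem of Besserve et al. (2021, Theorem 3). Their proof, the only earlier one we know, has two parts.

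- The forward SDR is controlled by concentration of measure on $SO(m)$, together with a Lipschitz estimate and eigenvalue bounds for Toeplitz matrices.
- The product of the SDRs is shown to vanish by studying the frequencies where the gain is very small. This uses a theorem of Janzing et al. (2017), by which the values of *one* typical frequency response are approximately Gaussian in distribution. That theorem rests on the asymptotic independence of arbitrarily many frequencies and on uniform convergence of empirical distributions. Results of this type go back to Salem and Zygmund (1954); see also Angst and Poly (2019).

We replace the first part by a standard second moment computation and show that the second part can be bypassed. It is enough to know that the gain is not nearly constant. This follows from a first moment bound, in which the dependence between frequencies plays no role. The two probabilistic lemmas we use are classical facts about the periodogram (see Brockwell and Davis, 2009, Chapter 10), and we prove both. Our contribution is the reduction of identifiability to them.

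After fixing notation (Sec. 2), we present the identifiability argument (Sec. 3). Two by-products follow, on downsampling (Sec. 4) and on the size of the backward SDR (Sec. 5). Proofs are in Appendix A. The whole proof of the main theorem consists of inequality (4) and Appendices A.1–A.3. Appendix B compares our statements with the original ones.

## 2. Background and model description

### 2.1 Linear filters and stationary sequences

We write $\langle f\rangle=\int_{\mathcal I}f(\nu)\,d\nu$ for the average over the frequency interval $\mathcal I=[-1/2,1/2]$. The cause $\mathbf X$ is a real, centered, weakly stationary process with summable autocovariance. Its power spectral density (PSD) $S_{xx}$ is therefore even and continuous, and we assume that it is strictly positive.

The effect is $\mathbf Y=\mathbf h*\mathbf X$, where the impulse response $\mathbf h$ is real and has finite support. Its PSD is

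$$
S_{yy}=g\,S_{xx},\qquad g(\nu):=\Big|\sum_\tau h_\tau e^{-2\pi i\nu\tau}\Big|^2 .
$$

We call $g$ the *gain* of the filter.

### 2.2 Spectral dependency ratios

For $\mathbf h\neq0$, the two SDRs are

$$
\rho_{\mathbf X\to\mathbf Y}=\frac{\langle S_{yy}\rangle}{\langle S_{xx}\rangle\langle S_{yy}/S_{xx}\rangle}
=\frac{\langle S_{xx}\,g\rangle}{\langle S_{xx}\rangle\langle g\rangle},
\qquad
\rho_{\mathbf Y\to\mathbf X}=\frac{\langle S_{xx}\rangle}{\langle S_{yy}\rangle\langle S_{xx}/S_{yy}\rangle}
=\frac{\langle S_{xx}\rangle}{\langle S_{xx}\,g\rangle\langle 1/g\rangle}.
\tag{1}
$$

We say that SIC *succeeds* if $\rho_{\mathbf X\to\mathbf Y}>\rho_{\mathbf Y\to\mathbf X}$, and that it *fails* otherwise.

The filter need not be invertible. If $\langle1/g\rangle=\infty$, then (1) reads $\rho_{\mathbf Y\to\mathbf X}=0$. For $\mathbf h=0$ we set both ratios to zero, so this case counts as a failure.

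## 3. Identifiability results

### 3.1 Generative model

**Assumption 1 (Random filter).** *The PSD $S_{xx}$ is fixed. The impulse response takes the values $b_1/\sqrt m,\dots,b_m/\sqrt m$ at $m$ consecutive lags and vanishes elsewhere. The $b_j$ are independent copies of a real random variable $B$ with $\mathbb E[B]=0$ and $\mathbb E[B^2]=1$.*

The factor $1/\sqrt m$ has no effect on the SDRs. The gain is

$$
g_m(\nu)=|Z_m(\nu)|^2,\qquad Z_m(\nu):=\frac1{\sqrt m}\sum_{j=1}^m b_je^{-2\pi ij\nu}.
$$

All limits are taken as $m\to\infty$ unless stated otherwise. The first lemma says that, against a fixed weight, $g_m$ averages like the constant one.

**Lemma 1 (Weighted averages).** *Under Assumption 1, $\langle w\,g_m\rangle\to\langle w\rangle$ in probability for every bounded, measurable, even function $w:\mathcal I\to\mathbb R$.*

In particular,

$$
\langle g_m\rangle\to1\quad\text{and}\quad\langle S_{xx}\,g_m\rangle\to\langle S_{xx}\rangle\qquad\text{in probability},
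\tag{2}
$$

so the forward SDR tends to one.

### 3.2 Failure forces a flat gain

We measure the distance of a gain value from one by

$$
\psi(x):=x+\frac1x-2=\frac{(x-1)^2}{x}\ \ge 0,\qquad \psi(0):=\infty .
\tag{3}
$$

By (1), failure for a nonzero filter means that $\langle1/g_m\rangle\le\langle g_m\rangle\langle S_{xx}\rangle^2/\langle S_{xx}g_m\rangle^2$. Adding $\langle g_m\rangle-2$ to both sides gives

$$
\text{SIC fails}\quad\Longrightarrow\quad
\langle\psi(g_m)\rangle\ \le\ R_m:=\langle g_m\rangle\left(1+\frac{\langle S_{xx}\rangle^2}{\langle S_{xx}\,g_m\rangle^2}\right)-2 .
\tag{4}
$$

We put $R_m=\infty$ for the zero filter, so that (4) always holds. By (2), $R_m\to0$ in probability. Apart from an event of vanishing probability, SIC can therefore fail only if $g_m$ is near one at most frequencies.

### 3.3 Identifiability of the generative model

At a fixed frequency, however, the gain is rarely near one.

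**Lemma 2 (Gain at one frequency).** *Under Assumption 1, for each fixed $\nu$ with $0<|\nu|<1/2$, the gain $g_m(\nu)$ converges in distribution to an exponential random variable $W$ of mean one.*

Integrating over $\nu$ shows that the set of frequencies where $g_m$ is near one has small expected length. Failure requires this set to be long, and Markov's inequality gives the main result.

**Theorem 1 (Identifiability).** *Under Assumption 1,*

$$
P\big(\rho_{\mathbf X\to\mathbf Y}>\rho_{\mathbf Y\to\mathbf X}\big)\longrightarrow1 .
$$

This is Theorem 3 of Besserve et al. (2021), without their hypothesis $\mathbb E|B|^3<\infty$.

The theorem also covers their spherically symmetric model. The SDRs depend on $\mathbf b=(b_1,\dots,b_m)$ only through $\mathbf b/\|\mathbf b\|_2$. Every spherically symmetric law without an atom at the origin thus gives the same success probability as standard Gaussian coefficients.

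## 4. Robustness to downsampling

Fix an integer $D\ge1$. Let $\widetilde{\mathbf X}$ and $\widetilde{\mathbf Y}$ be obtained by applying the ideal low-pass filter with passband $\mathcal I_D=(-\frac1{2D},\frac1{2D})$ to both series and keeping every $D$-th sample. The classical decimation formula (Crochiere and Rabiner, 1981) gives

$$
S_{\tilde x\tilde x}(\nu)=\tfrac1D S_{xx}(\nu/D),\qquad S_{\tilde y\tilde y}(\nu)=\tfrac1D S_{yy}(\nu/D),\qquad|\nu|<1/2 .
\tag{5}
$$

Besserve et al. (2021, Theorem 4) bound the forward SDR of this pair. Since our argument treats frequencies separately, it can be restricted to the passband, where it orders the two SDRs.

**Corollary 1.** *Under Assumption 1, for every fixed $D$,*

$$
P\big(\rho_{\widetilde{\mathbf X}\to\widetilde{\mathbf Y}}>\rho_{\widetilde{\mathbf Y}\to\widetilde{\mathbf X}}\big)\longrightarrow1 .
$$

## 5. Size of the backward ratio

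The original proof passes through the statement that the product of the SDRs tends to zero (Besserve et al., 2021, Lemma 1). Theorem 1 does not need it, but it too has a short proof under finite variance. Here, and only here, we use several frequencies jointly. The idea of sampling them at random comes from Janzing et al. (2017, Lemmas 4 and 5). Jensen's inequality replaces their comparison of empirical distributions.

**Proposition 1.** *Under Assumption 1, both $\rho_{\mathbf Y\to\mathbf X}$ and $\rho_{\mathbf X\to\mathbf Y}\,\rho_{\mathbf Y\to\mathbf X}$ tend to zero in probability.*

## 6. Discussion

Identifiability by SIC follows from two properties of a long random filter: its gain averages to one against fixed weights, and its gain at a fixed frequency does not concentrate at one. The proof of Theorem 1 uses nothing about the exponential law except that it has no atoms. Independence of the coefficients enters only through Lemmas 1 and 2. Limit theorems at a fixed frequency are known for many stationary sequences (Peligrad and Wu, 2010), so the same reduction may be useful for dependent coefficients.

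Like the original theorem, Theorem 1 is asymptotic and concerns exact PSDs in a noiseless model. It does not address the estimation of SDRs from finite recordings.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Let $c_r=\int_{\mathcal I}w(\nu)\cos(2\pi r\nu)\,d\nu$ be the Fourier coefficients of $w$. Expanding $|Z_m|^2$ gives

$$
\langle w\,g_m\rangle=\frac{\langle w\rangle}{m}\sum_{j=1}^m b_j^2+\frac2m\sum_{1\le j<k\le m}c_{k-j}\,b_jb_k .
$$

The first term tends to $\langle w\rangle$ by the law of large numbers. The products $b_jb_k$ with $j<k$ are orthonormal random variables. By Bessel's inequality, the second term therefore has mean square

$$
\frac4{m^2}\sum_{j<k}c_{k-j}^2\ \le\ \frac4m\sum_{r\ge1}c_r^2\ \le\ \frac2m\langle w^2\rangle\ \longrightarrow\ 0 .\qquad\blacksquare
$$

### A.2 Proof of Lemma 2

We follow the usual proof of the central limit theorem. Fix $t\in\mathbb C$ and put $a_j=\operatorname{Re}(\bar t\,e^{-2\pi ij\nu})$. Then $|a_j|\le|t|$ and

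$$
\frac1m\sum_{j=1}^m a_j^2=\frac{|t|^2}2+\frac1{2m}\operatorname{Re}\Big(\bar t^{\,2}\sum_{j=1}^m e^{-4\pi ij\nu}\Big)\longrightarrow\frac{|t|^2}2,
$$

because the geometric sum is bounded when $e^{-4\pi i\nu}\ne1$.

Since $B$ has mean zero and variance one, its characteristic function satisfies $\varphi(s)=\exp(-s^2/2+o(s^2))$ as $s\to0$. Hence

$$
\mathbb E\,e^{i\operatorname{Re}(\bar tZ_m(\nu))}=\prod_{j=1}^m\varphi\Big(\frac{a_j}{\sqrt m}\Big)\longrightarrow e^{-|t|^2/4}.
\tag{6}
$$

The limit is the characteristic function of a complex variable $Z$ whose real and imaginary parts are independent $\mathcal N(0,1/2)$. By Lévy's continuity theorem, $Z_m(\nu)\to Z$ in distribution. Thus $g_m(\nu)$ converges in distribution to $|Z|^2$, which is exponential with mean one. $\blacksquare$

### A.3 Proof of Theorem 1

For $\varepsilon>0$, let $J_\varepsilon=\{x>0:\psi(x)\le2\varepsilon\}$. These sets are compact intervals, and they decrease to $\{1\}$ as $\varepsilon\downarrow0$.

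If $\langle\psi(g_m)\rangle\le\varepsilon$, then $\psi(g_m)>2\varepsilon$ on a set of length at most $1/2$, because $\psi\ge0$. So for every filter,

$$
\mathbf 1\{\langle\psi(g_m)\rangle\le\varepsilon\}\ \le\ 2\int_{\mathcal I}\mathbf 1\{g_m(\nu)\in J_\varepsilon\}\,d\nu .
$$

Taking expectations and using (4),

$$
P(\text{SIC fails})\ \le\ P(R_m>\varepsilon)+2\int_{\mathcal I}P\big(g_m(\nu)\in J_\varepsilon\big)\,d\nu .
$$

The first term tends to zero by (2). By Lemma 2, the integrand tends to $P(W\in J_\varepsilon)$ for every $\nu\notin\{0,\pm1/2\}$. Dominated convergence gives

$$
\limsup_{m\to\infty}P(\text{SIC fails})\le2\,P(W\in J_\varepsilon).
$$

As $\varepsilon\downarrow0$, the right-hand side tends to $2P(W=1)=0$. $\blacksquare$

### A.4 Proof of Corollary 1

Let $\langle f\rangle_D=D\int_{\mathcal I_D}f(\nu)\,d\nu$ be the average over the passband. By (5) and a change of variables, the SDRs of the decimated pair are given by (1) with $\langle\cdot\rangle_D$ in place of $\langle\cdot\rangle$. So (4) holds for this average. So does (2), by Lemma 1 with $w=D\,\mathbf 1_{\mathcal I_D}$ and $w=D\,S_{xx}\mathbf 1_{\mathcal I_D}$. The proof in A.3 now applies with the probability measure $D\,d\nu$ on $\mathcal I_D$ in place of $d\nu$ on $\mathcal I$. $\blacksquare$

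### A.5 Proof of Proposition 1

Fix $q\ge1$ and frequencies $\nu_1,\dots,\nu_q$ whose absolute values are distinct and lie in $(0,1/2)$. Almost every point of $\mathcal I^q$ has this property. For $t_1,\dots,t_q\in\mathbb C$, put

$$
a_j=\sum_{r=1}^q\operatorname{Re}(\bar t_re^{-2\pi ij\nu_r}).
$$

The cross terms of $\sum_{j\le m}a_j^2$ are geometric sums with ratios $e^{-2\pi i(\nu_r\pm\nu_s)}\neq1$, $r\ne s$, so they are bounded. Treating the diagonal terms as in A.2, we get $\frac1m\sum_j a_j^2\to\frac12\sum_r|t_r|^2$. The computation (6) then shows that $(g_m(\nu_r))_{r\le q}$ converges in distribution to a vector $(W_r)_{r\le q}$ of independent copies of $W$.

By Jensen's inequality, with $e^{-\infty}=0$,

$$
e^{-\langle1/g_m\rangle}\le\int_{\mathcal I^q}\exp\Big(-\frac1q\sum_{r=1}^q\frac1{g_m(\nu_r)}\Big)\,d\nu_1\cdots d\nu_q .
$$

The integrand is a bounded continuous function of $(g_m(\nu_r))_{r\le q}\in[0,\infty)^q$. Taking expectations and applying dominated convergence,

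$$
\limsup_{m\to\infty}\mathbb E\,e^{-\langle1/g_m\rangle}\le\mathbb E\exp\Big(-\frac1q\sum_{r=1}^q\frac1{W_r}\Big).
$$

We have $\mathbb E[1/W]=\int_0^\infty x^{-1}e^{-x}dx=\infty$. By the strong law of large numbers for nonnegative variables, $\frac1q\sum_r1/W_r\to\infty$ almost surely as $q\to\infty$, so the right-hand side tends to zero. Hence $\langle1/g_m\rangle\to\infty$ in probability, and both claims follow from (1) and (2). $\blacksquare$

## Appendix B. Relation to the original statements

Theorem numbers throughout this paper, and the remarks below, refer to the arXiv version of Besserve et al. (2021). None of these remarks is used in our proofs.

**The identifiability statement.** Their Theorem 3 is printed with the inequality $\rho_{\mathbf X\to\mathbf Y}<\rho_{\mathbf Y\to\mathbf X}$. Their algorithm and their proof both show that the reverse is intended, as in Theorem 1. The words "almost surely" in their statement paraphrase the convergence of the success probability to one. Their hypotheses mention both spherical symmetry and i.i.d. coefficients, and Sec. 3.3 shows that either suffices.

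**Small values of the gain.** The proof of their Lemma 1 asserts that, for arbitrarily large $c$, some $\epsilon>0$ satisfies $P(|Z|^2\le\epsilon)>c\epsilon$. In fact this probability is $1-e^{-\epsilon}\le\epsilon$. The lemma is nevertheless true, by Proposition 1.

**The concentration rate.** We neither use nor reprove their Theorem 2, whose tail bound $2\exp(-m^3\varepsilon^2)$ cannot hold as printed. Take $S_{xx}(\nu)=1+\frac12\cos2\pi\nu$ and $\mathbf b$ uniform on the unit sphere. Then

$$
\rho_{\mathbf X\to\mathbf Y}-1=\frac12\sum_{j<m}b_jb_{j+1},
\qquad
\mathbb E\big[(\rho_{\mathbf X\to\mathbf Y}-1)^2\big]=\frac{m-1}{4m(m+2)},
$$

whereas that tail bound would make the mean square $O(m^{-3})$. Identifiability needs only the convergence in (2).
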